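# Enumerating All Vertices of a Base Polyhedron with a Linear Number of Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $V$ be the vertex set of the base polyhedron of a submodular function on $n$ elements, given by a value oracle. Zhan's algorithm enumerates $V$ in $O(n^3|V|)$ time and oracle calls. We give a deterministic algorithm that makes at most $3n+13|V|$ oracle calls. Its remaining work takes $O(n^2\log^2 n\cdot|V|)$ time, or $O(n^2|V|)$ expected time with hashing. The number of calls is worst-case optimal up to a constant factor in the range $|V|\le\binom{n}{\lfloor n/2\rfloor}$. The algorithm stores the vertices it finds, so it uses $O(n^2|V|)$ space where Zhan's uses $O(n^2)$.

## 1. Introduction

Let $N=\{1,\dots,n\}$, and let $f:2^N\to\mathbf R$ with $f(\emptyset)=0$ be *submodular*, that is,

$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad(X,Y\subseteq N).\tag{1.1}$$

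Write $v(X)=\sum_{x\in X}v(x)$. We want to list the vertex set $V$ of the *base polyhedron*

$$\mathrm B(f)=\{v\in\mathbf R^N\mid v(X)\le f(X)\text{ for all }X\subseteq N,\ v(N)=f(N)\}.\tag{1.2}$$

Special cases are the enumeration of spanning trees, of matroid bases, of acyclic orientations, and of the extreme points of the core of a convex game.

The function is given by an oracle that returns $f(X)$. One evaluation may be expensive, so we count oracle calls separately from other work. The latter is measured on a random access machine with words of $\Theta(\log(n|V|))$ bits, which also adds, subtracts and compares reals at unit cost.

Zhan [16, Theorem 4.5] applied reverse search [2] to enumerate $V$ in $O(n^3|V|)$ time, oracle calls included, and $O(n^2)$ space. We know of no better published bound for general base polyhedra. Matsui, Naitoh and Zhan [11] extended the method to bisubmodular polyhedra, in $O(n^4|V|)$ time. Faster methods exist for special cases: Uno [15] treats matroid bases by an amortized analysis, and [12, 8] treat 0/1-polytopes through linear optimization. Emiris, Fisikopoulos and Gärtner [6] give a total polynomial algorithm for polytopes with an optimization oracle and known edge directions.

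We reduce the number of oracle calls per vertex from $O(n^3)$ to a constant. Our results are as follows.

1. The set $V$ can be enumerated deterministically with at most $3n+13|V|$ oracle calls, $O(n^2\log^2n\cdot|V|)$ further time, and $O(n^2|V|)$ space. With hashing, the further time is $O(n^2|V|)$ in expectation (Theorem 4.9).
2. The output can be scheduled with polynomial delay, with $O(n^2)$ calls before the first vertex and at most 26 calls between consecutive vertices (Theorem 4.10).
3. For $2\le m\le\binom n{\lfloor n/2\rfloor}$, the worst-case number of calls that a deterministic algorithm needs on functions with at most $m$ vertices is $\Theta(n+m)$ (Corollary 5.2).

Since $f(X)=\max_{v\in V}v(X)$, the first result also shows that all $2^n$ values of a submodular function can be recovered from $3n+13|V|$ of them, chosen adaptively.

We improve the time and the number of calls in Zhan's theorem, but we do not retain its space bound. We do not know whether $O(n+|V|)$ calls suffice in polynomial space.

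Each call in our main loop either confirms that an inequality is tight or contributes to finding new vertices. This kind of accounting is familiar from oracle-based convex hull algorithms [7]. Two arguments make both counts linear here. First, it suffices to confirm inequalities attached to faces with more than $n/4$ vertices, and the faces used fall into $2n$ families of disjoint faces. Second, a search for one missing edge can be arranged so that, if it makes $t$ calls, it produces $\Omega(t)$ new vertices.

## 2. Definitions and Preliminaries

We write $X+x$ and $X-x$ for adding and removing an element, and $\chi_x$ for a unit vector. A set $X$ is *tight* at $v$ if $v(X)=f(X)$. A linear order on $N$ *generates* the unique vector at which all its initial segments are tight. We use the following classical results [5, 3, 14]; see also [9].

**Theorem 2.1:**

*(a) The vertices of $\mathrm B(f)$ are the vectors generated by linear orders.*

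*(b) For each $v\in V$ there is a partial order $\preceq_v$ on $N$ whose ideals (down-closed sets) are exactly the sets tight at $v$. Its linear extensions are the orders that generate $v$.*

*(c) The neighbors of $v$ on $\mathrm B(f)$ correspond bijectively to the pairs $(x,y)$ such that $y$ covers $x$ in $\preceq_v$. The neighbor for $(x,y)$ is $v+c(\chi_y-\chi_x)$ for some $c>0$.*

We call the pairs in (c) *covers*, and put

$$D_v(j)=\{x\mid x\preceq_v j\},\qquad U_v(x)=\{j\mid x\preceq_v j\}.$$

The set $D_v(j)$ is the dependence set $\mathrm{dep}(v,j)$ of [9, 16].

An element $x$ is minimal in $\preceq_v$ exactly when $v(x)=f(\{x\})$. It is maximal exactly when $v(x)=f(N)-f(N-x)$. After $2n+1$ initial calls, both properties can therefore be tested at any vertex without the oracle.

If $f(\{x\})=f(N)-f(N-x)$, submodularity gives $f(X+x)=f(X)+f(\{x\})$ for all $X\not\ni x$. Coordinate $x$ is then constant on $\mathrm B(f)$. We delete all such elements and restore them on output. This needs no further calls, and if no element remains there is only one vertex. So in Sections 2–4 we assume that $n\ge2$ and that *no element is both minimal and maximal at a vertex*.

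A pair $(x,y)$ of distinct elements is a *link* at $v$, with *tail* $x$ and *head* $y$, if $v+\delta\in V$ for some $\delta=c(\chi_y-\chi_x)$ with $c>0$. The *displacement* $\delta$ is unique, because a line contains at most two vertices. Feasibility of $v+\delta$ forces $x\in D_v(y)$, so $x\prec_v y$. Every cover is a link, but a link need not be a cover.

All vertices after the first will be constructed by the next two lemmas.

**Lemma 2.2:** *Let $x,y\in A$ be distinct. Suppose that $A$, $A-y$ and $A-x-y$ are tight at $v\in V$, and that $c=f(A-x)-v(A-x)>0$. Then $v+c(\chi_y-\chi_x)\in V$.*

**Proof.** Take an order generating $v$ in which the three tight sets are initial segments. Exchanging the consecutive elements $x,y$ gives an order that generates the stated vector. □

**Lemma 2.3:** *Let $v,w\in V$, let $A$ be tight at $v$, and let $C$ be $A$ or $N\setminus A$.*

*(a) If $A$ is tight at $w$, then the vector equal to $w$ on $C$ and to $v$ elsewhere is a vertex.*

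*(b) If $w$ agrees with $v$ on $C$, then $A$ is tight at $w$, and $\preceq_v$ and $\preceq_w$ coincide on $C$. Moreover, for every $\delta$ supported in $C$, we have $v+\delta\in V$ if and only if $w+\delta\in V$.*

**Proof.** (a) Take generating orders of $v$ and $w$ that both begin with the elements of $A$. Use the order of $w$ on $C$ and that of $v$ on the other part.

(b) Since $v(N)=w(N)$, we have $v(A)=w(A)$. If $C=A$, the same subsets of $A$ are tight at both vertices. Otherwise the same supersets of $A$ are. In each case these sets determine the partial order on $C$. If $w+\delta\in V$, then $\delta(C)=0$, so $A$ is tight at $w+\delta$, and (a) gives $v+\delta\in V$. The converse is symmetric. □

In both lemmas, a generating order of the new vertex is obtained from those of the given vertices in $O(n)$ time.

Call a vertex *earlier* than another if it is lexicographically larger. The earliest vertex $v^*$ is generated by $1,2,\dots,n$. This order on $V$ is induced by a linear objective, and hence:

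$$\text{in any face, every vertex except the earliest has an earlier neighbor in that face.}\tag{2.1}$$

For $v\in V$ and $j\in N$ define

$$F(v,j)=\{w\in V\mid w\text{ agrees with }v\text{ on }D_v(j)\}.$$

This is the vertex set of a face, namely the face on which all initial segments of a fixed linear extension of $D_v(j)$ are tight. By Lemma 2.3(b), every $w\in F(v,j)$ has $D_w(j)=D_v(j)$. Thus, *for fixed $j$, the distinct sets $F(v,j)$ partition $V$.* A link at $v$ whose tail is outside $D_v(j)$ also has its head outside $D_v(j)$, so it leads to a vertex of $F(v,j)$.

We say that $j$ is *fresh* at $v$, or that $(v,j)$ is a fresh pair, if $v$ is the earliest vertex of $F(v,j)$. The partition property gives

$$\sum_{(v,j)\text{ fresh}}|F(v,j)|=n|V|.\tag{2.2}$$

If $i\preceq_v j$, then $F(v,j)\subseteq F(v,i)$. So the elements that are not fresh at $v$ form an ideal.

Finally, the submodular function $X\mapsto f(N\setminus X)-f(N)$ has base polyhedron $-\mathrm B(f)$. The map $v\mapsto-v$ complements tight sets and reverses partial orders and links. It preserves (2.1) if we carry the order on $V$ along. Our constructions therefore have *duals*, in which $D$ and $U$, heads and tails, and minimal and maximal are interchanged. For example, $x$ is *co-fresh* at $v$ if $v$ is the earliest vertex that agrees with $v$ on $U_v(x)$.

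## 3. An Enumerating Algorithm

The algorithm maintains the set $W$ of vertices found so far. Each $v\in W$ is stored with a generating order $\sigma_v$. A link at $v$ is *known* if it leads to a vertex of $W$. The known links at $v$ form a digraph $K_v$ on $N$. Whenever a vertex is added to $W$, these digraphs are updated by comparing coordinates, without using the oracle.

Vertices are *processed* from earliest to latest. This sweep by an objective function is the polar form of the shelling order used by Seidel [13]. Processing $v$ makes it *complete*, meaning that reachability in $K_v$ equals $\preceq_v$. Equivalently, all neighbors of $v$ lie in $W$. We then store $\preceq_v$ as a matrix.

While $v$ is being processed, tightness, minimality and maximality refer to $v$. Let $D(j)$ be the set of elements from which $j$ can be reached in the current $K_v$, including $j$. Then $D(j)\subseteq D_v(j)$, with equality exactly when $D(j)$ is tight. The algorithm marks $j$ as *settled* only when it has established this equality.

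Call $j$ *heavy* if at least $(n-2)/4$ known links at $v$ have their tails outside $D(j)$. These are exactly the known links with neither end in $D(j)$. The set $U(x)$ and the terms *co-settled* and *co-heavy* are defined dually.

**Algorithm**

**Input:** A value oracle for $f$. **Output:** The set $V$.

**Step 0 (the first vertex).** Compute $v=v^*$ and put $W:=\{v\}$. For each non-minimal $j$, in increasing order, put $A:=\{1,\dots,j\}$ and repeat the following until $A=D(j)$.

> Let $x$ be the largest integer in $A\setminus D(j)$. If $x$ is maximal in $\preceq_v$, delete it from $A$. Otherwise query $f(A-x)$. If $A-x$ is tight, delete $x$ from $A$. If it is not, add to $W$ the vertex given by Lemma 2.2 for $(A,x,j)$.

Mark $v^*$ as processed.

**Step 1 (the next vertex).** If all vertices of $W$ are processed, return $W$. Otherwise let $v$ be the earliest unprocessed one.

**Step 2 (inheritance).** For each $x$ choose, if there is one, a link $(x,y_x)$ at $v$ that leads to an earlier vertex $w_x$. For each $j$, look for an $x$ such that $x,y_x\notin D_{w_x}(j)$. If there is one, mark $j$ as settled, and for every known link $(i,j)$ at $w_x$ that is not known at $v$, add $v+\delta$ to $W$, where $\delta$ is its displacement. Then do the dual.

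**Step 3 (a link for each element).** Among the links at $v$ that lead to earlier vertices, choose $(b,a)$ with its ends closest in $\sigma_v$. Let it lead to $w$, and put $T:=D_w(b)-a-b$. For each $x\in T$ that is the tail of no known link, do the following.

> Query $f(T-x+b)$. If this set is not tight, apply Lemma 2.2 to $(T+b,x,b)$. Otherwise query $f(T-x+a+b)$ and apply Lemma 2.2 to $(T+a+b,x,a)$. Add the resulting vertex to $W$.

Then do the dual, using the same $w$.

**Step 4 (verification).** As long as one of the following operations applies, perform it.

> **4-1.** Take the first element $j$ in $\sigma_v$ that is heavy and not settled. Query $f(D(j))$. If $D(j)$ is tight, mark $j$ as settled. Otherwise run Search$(j)$.
>
> **4-2.** The dual of 4-1. It tests $N\setminus U(x)$ for the last $x$ that is co-heavy and not co-settled.

Mark $v$ as processed and go to Step 1. **(End)**

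**Procedure Search$(j)$.** Put $A:=N$ and $R:=\emptyset$.

> **S1.** Let $x$ be the last element of $A\setminus D(j)$ in $\sigma_v$. If $x$ is maximal in $\preceq_v$, delete it from $A$ and repeat S1.
>
> **S2.** Query $f(A-x)$. If $A-x$ is not tight, let $\delta$ be the displacement given by Lemma 2.2 for $(A,x,j)$, and go to S5.
>
> **S3.** Delete $x$ from $A$. If $x$ is the tail of no known link at $v$, go to S1. Otherwise let $u$ be the vertex reached by one such link.
>
> **S4.** If some known link at $u$ has both ends in $A$ and is not known at $v$, let $\delta$ be its displacement and go to S5. Otherwise put $u$ into $R$ and go to S1.
>
> **S5.** Add $v+\delta$ and all $u+\delta$ with $u\in R$ to $W$, and return.

Step 0 is the procedure of Bixby, Cunningham and Topkis [3], with the calls for maximal $x$ and minimal $j$ left out.

As an illustration, let $n=3$ and let $f$ have the values $3,5,6$ on sets of sizes $1,2,3$. Step 0 starts at $(3,2,1)$ and finds $(2,3,1)$ and $(3,1,2)$. The next vertex is $v=(3,1,2)$, with $1\prec_v3\prec_v2$. In Step 3 we have $(b,a)=(3,2)$ and $T=\{1\}$. The answer $f(\{3\})=3>v(3)$ produces $(2,1,3)$, and $v$ is complete.

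## 4. The Validity of the Algorithm

We first justify the use of Lemma 2.2 in Step 0 and in S2.

**Lemma 4.1:** *Suppose that $D(j)-j$ and $A\supsetneq D(j)$ are tight. Let $x$ be the last element of $A\setminus D(j)$ in $\sigma_v$. If $A-x$ is not tight, then $A-j$ and $A-x-j$ are tight, and Lemma 2.2 gives a vertex outside $W$.*

**Proof.** Since $A-x$ is not an ideal, some $y\in A$ lies strictly above $x$. Any such $y$ follows $x$ in $\sigma_v$, so $y\in D(j)$. The ideal $D(j)-j$ does not contain $x$, so $y=j$.

Thus $j$ is the only element of $A$ strictly above $x$. In particular, no element of $A$ is strictly above $j$. Hence $A-j$ and $A-x-j$ are ideals. The resulting link $(x,j)$ is not known, because $x\notin D(j)$. □

**Lemma 4.2:** *Step 0 makes $v^*$ complete. After computing $v^*$, it makes at most $\min\{2|V|,\binom n2\}$ calls.*

**Proof.** We show by induction on $j$ that $D(j)$ becomes tight. This is clear for minimal $j$. For other $j$, the set $D(j)-j$ is always a union of sets $D(i)$ with $i<j$, so it is tight. The set $A$ stays tight and contains $D(j)$. Thus Lemma 4.1 applies, and each iteration removes $x$ from $A$ or brings it into $D(j)$. At the end $D(j)=A$ is tight.

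Each pair $x<j$ causes at most one call. A call that finds a non-tight set produces a new vertex differing from $v^*$ in two coordinates.

Consider a call that finds a tight set. Then $x$ is not maximal, $j$ is not minimal, and $x\notin D_{v^*}(j)$. Fix in advance a cover $(x,x^+)$ for every non-maximal $x$, and a cover $(j^-,j)$ for every non-minimal $j$. The tight set $D_{v^*}(j)$ contains $j^-$ and $j$, but neither $x$ nor $x^+$. By Lemma 2.3, adding both displacements to $v^*$ gives a vertex. It is smaller than $v^*$ exactly at $x,j^-$ and larger exactly at $x^+,j$.

Given this vertex, there are at most two choices for $x$, and $x$ determines $j$. So every vertex accounts for at most two calls. □

From now on let $v\ne v^*$ be the vertex being processed, and assume that all earlier vertices of $V$ are processed and complete. We justify this assumption after Lemma 4.6.

**Lemma 4.3:** *Step 2 adds only vertices of $\mathrm B(f)$. It settles exactly the elements $j$ that are not fresh, and afterwards $D(j)=D_v(j)$ for these elements. The dual statements also hold.*

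**Proof.** If $x,y_x\notin D_{w_x}(j)$, then $v\in F(w_x,j)$. So $F(v,j)=F(w_x,j)$, and $j$ is not fresh.

Conversely, suppose that $j$ is not fresh. By (2.1), $v$ has an earlier neighbor in $F(v,j)$. The tail $x$ of the corresponding cover lies outside $D_v(j)$. Hence $w_x$ exists and belongs to $F(v,j)$. The set $D_{w_x}(j)=D_v(j)$ contains neither $x$ nor $y_x$, so $j$ is settled.

By Lemma 2.3(b), copying links with head $j$ from $w_x$ gives vertices. The same lemma and the completeness of $w_x$ show that every cover at $v$ with head $j$ becomes known. Since the non-fresh elements form an ideal, all covers inside $D_v(j)$ become known. □

**Lemma 4.4:** *Step 3 makes at most two calls per new vertex. Afterwards, every non-maximal element other than $a$ is the tail of a known link at $v$, and every element is an end of a known link at $v$.*

**Proof.** The link $(b,a)$ exists by (2.1). We claim that it is a cover. A link $(x,y)$ leads to an earlier vertex exactly when $y<x$ as integers. A saturated chain from $b$ to $a$ therefore contains a cover leading to an earlier vertex. If the chain had more than one cover, this would contradict the choice of $(b,a)$.

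Both $D_v(a)$ and $D_w(b)$ contain $a$ and $b$. A set containing both elements is tight at $v$ exactly when it is tight at $w$. Hence $D_v(a)=D_w(b)=T+a+b$. Since $(b,a)$ is a cover, $T$ and $T+b$ are also tight at $v$.

The vertices $v$ and $w$ agree on $T$, so no element of $T$ is fresh. By Lemma 4.3, all covers inside $T$ are known. Thus, if $x\in T$ is the tail of no known link, then $T-x$ is tight. The set $T-x+a+b$ is not tight, because $x\prec_v a$. So Lemma 2.2 applies in both cases of Step 3. It gives a link with tail $x$, and hence a new vertex.

If $x\notin T+a+b$, then $U_v(x)$ contains neither $a$ nor $b$. So $x$ is not co-fresh, and $U(x)=U_v(x)$ by Lemma 4.3. If such an $x$ is not maximal, it is therefore the tail of a known link. The element $b$ is the tail of $(b,a)$. This proves the assertion about tails.

Dually, every non-minimal element other than $b$ is the head of a known link. The last assertion follows, since $(b,a)$ is known and no element is both minimal and maximal. □

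**Lemma 4.5:** *Each run of Search terminates and adds $|R|+1$ new vertices and exactly one new link at $v$. Together with the test that started it, it makes at most $|R|+3\le3(|R|+1)$ calls.*

**Proof.** If $(i,j)$ is known, then $D(i)\subseteq D(j)$, so $i$ is heavy. As $i$ precedes $j$ in $\sigma_v$, it is settled. The set $D(j)-j$ is the union of these sets $D(i)$, so it is tight.

The set $A$ stays tight and contains the non-tight set $D(j)$. It shrinks in each iteration that does not go to S5, so S5 is reached. At that point $\delta$ is the displacement of a link $(p,q)$ at $v$ that is not known and has $p,q\in A$. If we come from S2, this is Lemma 4.1. If we come from S4, the link from $v$ to $u$ has its tail, and hence also its head, outside the ideal $A$. So $u$ agrees with $v$ on $A$, and Lemma 2.3(b) applies. Thus $v+\delta\in V\setminus W$.

Every $u\in R$ likewise agrees with $v$ on the final set $A$, so $u+\delta\in V$. Suppose that $u+\delta$ were already in $W$. The set $W$ does not change before S5, and $A$ only shrinks. So when $u$ was examined in S4, the link $(p,q)$ was known at $u$, was not known at $v$, and had both ends in $A$. Then $u$ would not have been put into $R$. Hence $u+\delta$ is new.

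The members of $R$ are reached from $v$ by links with different tails, so the $|R|+1$ new vertices are distinct. Each $u+\delta$ with $u\in R$ differs from $v$ in four coordinates. Thus $(p,q)$ is the only link that becomes known at $v$.

By Lemma 4.4, each call in S2 contributes a member of $R$, except for the last call and possibly one call with $x=a$. Adding the initial test gives at most $|R|+3$ calls. □

Step 4 terminates, because every operation marks an element or makes another link known. The next lemma shows that testing only heavy and co-heavy elements is enough.

**Lemma 4.6:** *At the end of Step 4, the vertex $v$ is complete.*

**Proof.** Suppose that $x\prec_v j$ but $K_v$ has no path from $x$ to $j$. Then $D(j)$ and $U(x)$ are disjoint. Also $j$ is not settled and $x$ is not co-settled. Since Step 4 has ended, $j$ is not heavy and $x$ is not co-heavy.

Call a known link *free* if it has no end in $D(j)$ or has no end in $U(x)$. There are fewer than $(n-2)/2$ free links, so fewer than $n-2$ elements are ends of free links. We obtain a contradiction by showing that every $z\notin\{x,j\}$ is such an end.

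- If $z\in D(j)$, the first link of a path from $z$ to $j$ lies inside $D(j)$, and so avoids $U(x)$.
- If $z\in U(x)$, the dual argument applies.
- Otherwise take any known link with end $z$, which exists by Lemma 4.4. Its other end lies in at most one of $D(j)$ and $U(x)$, so the link is free. □

It follows by induction that the processed vertices are complete and form an initial segment of $V$. Indeed, if this segment is not all of $V$, the next vertex has an earlier neighbor by (2.1). It therefore lies in $W$, and Step 1 selects it. In particular, the algorithm returns $V$.

For the running time we need the sets $D(j)$ and $U(x)$ at the start of Step 4. A direct transitive closure computation would cost $O(n^3)$ per vertex. The next two lemmas avoid this cost.

**Lemma 4.7:** *There are at most $4|V|$ fresh pairs $(v,j)$ in which $j$ is not maximal at $v$.*

**Proof.** Whether $j$ is maximal depends only on coordinate $j$, which is constant on $F(v,j)$. So the number of these pairs is

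$$\sum_{v\in V}\ \sum_{j\text{ not maximal at }v}\frac1{|F(v,j)|}.$$

Fix $v$. Let $L_1$ be the set of maximal elements, and let $L_d$ be the set of maximal elements of $N\setminus(L_1\cup\dots\cup L_{d-1})$. For $d\ge2$, each element of $L_d$ is covered by an element of $L_{d-1}$.

For $j\in L_d$ with $d\ge2$, consider the blocks

$$B_0=(L_d-j)\cup L_{d-1},\qquad B_t=L_{d-2t}\cup L_{d-2t-1}\quad(1\le t<\lfloor d/2\rfloor).$$

The set $\{j\}\cup L_{d+1}\cup L_{d+2}\cup\cdots$ is an ideal containing $D_v(j)$. Adding $B_0,B_1,\dots$ to it in turn gives a chain of ideals. The block $B_0$ contains at least $|L_d|-1$ covers, and each other block contains at least one.

Choose at most one cover in each block and add the displacements to $v$. By repeated use of Lemma 2.3(a), the result is a vertex of $F(v,j)$. Different choices give different vertices. Hence

$$|F(v,j)|\ge|L_d|\,2^{\lfloor d/2\rfloor-1},$$

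and the inner sum is at most $\sum_{d\ge2}2^{1-\lfloor d/2\rfloor}=4$. □

**Lemma 4.8:** *The reachability relations of the digraphs $K_v$ at the start of Step 4 can be computed in $O(n^2|V|)$ total time.*

**Proof.** For non-fresh $j$, copy $D(j)=D_v(j)$ from the vertex used in Step 2. Do the same for $U(x)$ when $x$ is not co-fresh.

Call an element *inner* if it is neither minimal nor maximal. Let $r_v$ be the number of inner elements that are fresh or co-fresh at $v$. For each such $z$, compute $D(z)$ and $U(z)$ by graph search in $O(n^2)$ time. We now have both sets for every inner element.

It remains to decide whether $x$ reaches $j$ when $x$ is minimal and $j$ is maximal and fresh. This holds exactly when $(x,j)$ is a known link or some inner $z\in U(x)$ has $j\in U(z)$. Prepare the list of inner elements of $U(x)$ for each $x$, in $O(n^2)$ time altogether. For each pair $(x,j)$, scan this list until the first success.

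An unsuccessful $z$ that is not co-fresh has $U(z)=U_v(z)$, so $z\notin D_v(j)$. Being non-maximal, $z$ is the tail of a cover, which leads into $F(v,j)$. There are therefore fewer than $|F(v,j)|$ such elements, and the scan takes $O(r_v+|F(v,j)|)$ time.

The time spent at $v$ is thus

$$O\Bigl(n^2(1+r_v)+n\sum_{j\text{ fresh at }v}|F(v,j)|\Bigr).$$

Lemma 4.7 and its dual give $\sum_v r_v\le8|V|$. Together with (2.2), this proves the bound. □

**Theorem 4.9:** *All vertices of $\mathrm B(f)$ can be enumerated deterministically with at most $3n+13|V|$ oracle calls, $O(n^2\log^2n\cdot|V|)$ further time, and $O(n^2|V|)$ space. With hashing, the further time is $O(n^2|V|)$ in expectation, and the calls and the output are unchanged.*

**Proof.** Correctness was shown after Lemma 4.6.

*Oracle calls.* The initial calls of Section 2 and the computation of $v^*$ take at most $3n$ calls. The rest of Step 0 takes at most $2|V|$ by Lemma 4.2. By Lemmas 4.4 and 4.5, Step 3, the searches, and the tests that start them together take at most three calls per new vertex.

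The remaining calls are the tests in Step 4 that find a tight set. Suppose that 4-1 settles $j$ at $v$. This happens at most once for the pair $(v,j)$, and the pair is fresh by Lemma 4.3. Since $j$ is heavy and $D(j)=D_v(j)$, we have

$$|F(v,j)\cap W|\ge1+\frac{n-2}4>\frac n4.\tag{4.1}$$

For fixed $j$, the sets $F(v,j)$ of different fresh pairs are disjoint. So at any time there have been at most $4|W|/n$ such tests for each $j$. This gives at most $4|W|$ tests in 4-1, and dually at most $4|W|$ in 4-2. The total is at most $3n+(2+3+8)|V|$.

*Maintaining the known links.* We store $K_v$ as an $n\times n$ array of pointers, and use the naming technique of [10]. Distinct coordinate values receive integer names through a balanced search tree. Each new vertex $u$ differs from a stored vertex in two coordinates. Since $|V|\le n!$, naming its values takes $O(n\log n)$ time.

Next we name each sequence $(u(p),\dots,u(q))$ by a dictionary lookup. The key consists of the names of $(u(p),\dots,u(q-1))$ and of $u(q)$. The empty sequence has a fixed name, and an unseen key receives a new name. Two sequences then have the same name exactly when they are equal.

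For each $x<y$ we form a key from $x$, $y$ and the names of the three sequences left by deleting coordinates $x$ and $y$ from $u$. Two distinct vertices share this key exactly when they are joined by a link with ends $x,y$. At most one other vertex has the key. So $O(n^2)$ dictionary operations on keys of $O(1)$ words find all known links at $u$, and we record each of them at both of its vertices.

Dynamic perfect hashing [4] performs a dictionary operation in $O(1)$ expected amortized time and linear space. The deterministic dictionary of [1] takes linear space and $O(\log\log M\cdot\log\ell)$ worst-case time for $M$ keys of $\ell$ bits. Here $\log M$ and $\ell$ are $O(n\log n)$, so this is $O(\log^2n)$.

*Other work.* The unprocessed vertices are kept in a heap. Two vertices are compared in $O(\log n)$ time by binary search on the names of their prefixes. A heap operation thus takes $O(n\log^2n)=O(n^2)$ time. Forming a query set and testing its tightness take $O(n)$ time per call.

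Steps 0, 2 and 3 take $O(n^2)$ time per processed vertex and $O(n)$ per new vertex or call, apart from insertions into $W$. Lemma 4.8 covers the start of Step 4. The heavy and co-heavy elements are found in $O(n^2)$ time by summing out-degrees and in-degrees. Selecting the next operation takes $O(n)$ time per call.

A search takes $O(n^2(|R|+1))$ time, which is $O(n^2)$ per new vertex. It adds one arc to $K_v$, after which reachability and heaviness are updated in $O(n^2)$ time.

Thus the algorithm performs $O(n^2|V|)$ dictionary operations and $O(n^2|V|)$ other steps. It stores $O(n^2)$ items per vertex. □

A standard output buffer turns the amortized bound on calls into a bound between outputs.

**Theorem 4.10:** *The deterministic algorithm can be run with polynomial delay, making $O(n^2)$ calls before the first output, at most 26 calls between consecutive outputs, and at most 26 calls after the last output.*

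**Proof.** Let $q$ be the number of calls made so far after Step 0. The counts in the preceding proof show that $q\le11|W|+n$ at all times. The term $n$ covers an unfinished search with its initial test, or an unfinished operation of Step 3. Every element is an end of a cover at $v^*$, so $|W|\ge n/2$ after Step 0. Hence $q\le13|W|$.

After Step 0, output one more vertex of $W$ whenever 26 calls have been made, or two vertices have been processed, since the previous output (or since Step 0). At termination, output the rest. If $p$ vertices have been processed when the $t$-th output is due, then

$$t\le q/26+p/2\le|W|.$$

So a vertex that has not been output is always available.

While one vertex is processed, fewer than $n^2$ links become known at it, and each comes with at most $n$ new vertices. Processing one vertex therefore takes time polynomial in $n$, as does Step 0. □

## 5. A Lower Bound

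Let $S\subseteq N$ and $1\le r<|S|$, and put

$$f_{S,r}(X)=\min\{|X\cap S|,r\}.$$

The vertices of $\mathrm B(f_{S,r})$ are the characteristic vectors of the $r$-element subsets of $S$. We use the usual adversary argument of changing a value that has not been queried.

**Theorem 5.1:** *A deterministic algorithm that enumerates the vertices correctly for every submodular function makes at least $\max\{n,|V|\}$ calls on $f_{S,r}$. A randomized algorithm that is correct with probability at least $2/3$ on every submodular function makes at least $|V|/3$ calls on $f_{S,r}$ in expectation.*

**Proof.** Write $f=f_{S,r}$. For an $r$-element set $B\subseteq S$, put $f_B(X)=f(X)-\frac12$ if $X\cap S=B$, and $f_B(X)=f(X)$ otherwise.

The function $f_B$ depends only on $X\cap S$. To see that it is submodular, it suffices to check

$$f_B(X+i)+f_B(X+j)\ge f_B(X)+f_B(X+i+j)$$

for $X\subseteq S$ and distinct $i,j\in S\setminus X$. The change can harm this inequality only if $B$ is one of $X+i$ and $X+j$. In that case $|X|=r-1$, and the inequality for $f$ has slack $1$. So it holds for $f_B$.

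The characteristic vector of $B$ is a vertex of $\mathrm B(f)$ but does not lie in $\mathrm B(f_B)$. With the same random choices, the runs on $f$ and $f_B$ coincide until a set with $X\cap S=B$ is queried. On input $f$, a deterministic algorithm must therefore make such a query, and a randomized one must do so with probability at least $1/3$. Summing over $B$ gives the bounds $|V|$ and $|V|/3$.

Finally, suppose that a deterministic algorithm queries fewer than $n$ sets. Then some nonzero $z\in\mathbf R^N$ has $z(X)=0$ for all of them. The submodular function $X\mapsto f(X)+z(X)$ gives the same answers but has vertex set $V+z\ne V$, a contradiction. □

**Corollary 5.2:** *Let $2\le m\le\binom n{\lfloor n/2\rfloor}$. Among deterministic algorithms that are correct for all submodular functions, the least worst-case number of calls on functions with $n$ elements and at most $m$ vertices is $\Theta(n+m)$.*

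**Proof.** The upper bound is Theorem 4.9. The number $\binom s{\lfloor s/2\rfloor}$ at most doubles when $s$ increases by one, so it lies between $m/2$ and $m$ for some $2\le s\le n$. Apply Theorem 5.1 with $|S|=s$ and $r=\lfloor s/2\rfloor$. □

Some restriction on $m$ is necessary, since $2^n$ calls always suffice while $|V|$ can be as large as $n!$.
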